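# How Much Independence Do Conservative Updates Need?

Claude

*Autonomous unpublished manuscript*

### Abstract

A Count-Min Sketch with $d$ rows of $w$ counters has expected error at most $t/w$ after $t$ requests. We study the factor by which Conservative Updates (CMS-CU) improve this guarantee when the rows use independent, $k$-wise independent hash functions. We consider long i.i.d. streams and large $w$, and take the worst case over hash families, popularity distributions and items. For $k\le 3$ there is no improvement, whatever the depth. For $k\ge4$ and $d\ge3$ the factor exceeds an absolute constant larger than one. As $d\to\infty$, it equals $(1+o(1))\min\{\sigma_k,\ln d\}$, uniformly in $k$, where $\sigma_k=k/2+O(\sqrt k)$ is the sifting limit of a model problem of Selberg. In particular, the bound of Ben Mazziane, Alouf and Neglia for unpopular items is worst-case optimal under their assumptions.

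## 1 Introduction

The Count-Min Sketch (CMS) [7] estimates how often each item occurs in a stream, using counters shared through hashing. Conservative updates [10] skip the increments that are not needed to keep the estimates above the true counts. They never increase the error, but their benefit is hard to quantify.

Ben Mazziane, Alouf and Neglia [1, 2] obtained per-item error bounds for CMS-CU under i.i.d. requests. Their analysis needs only pairwise independent hash functions. It improves on the CMS bound for popular items but not for the tail, and [1] suggests closing this gap by combining it with estimates of the error floor.

The analyses that do capture a benefit for the tail assume ideal hashing. Bianchi et al. [5] use a fluid approximation, Einziger and Friedman [9] a stack of Bloom filters, and Ben Mazziane and Marfoq [3] finite Markov chains. Fusy and Kucherov [12] show that equally popular items have vanishing relative error below the peeling threshold of a random hypergraph. To our knowledge, it was not known how much of the benefit survives with limited independence.

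We answer this question for the worst-case gain $G(k,d)$ of CMS-CU over CMS, defined in Sec. 2.2 for long i.i.d. streams and large width.

1. For every depth, $G(k,d)\le\sigma_k$, where $\sigma_2=\sigma_3=1$, $\sigma_4=\sigma_5=2$ and $\sigma_k\sim k/2$ (Theorem 1). The improvement sought in [1] therefore cannot hold for all popularity distributions.
2. For $d\ge 3$, four-wise independence is necessary and sufficient for $G(k,d)>1$ (Theorem 2).
3. As $d\to\infty$, $G(k,d)\sim\min\{\sigma_k,\ln d\}$ (Theorem 3). Matching ideal hashing to first order thus takes $k\ge(2-o(1))\ln d$, and this suffices.

The question is modelled on the study of linear probing by Pătraşcu and Thorup [14]. The constants $\sigma_k$ come from Selberg [15] and were studied further by Brady [6]. Benjamini, Gurel-Gurevich and Peled [4, Sec. 4.9] treat the corresponding threshold for $k$-wise independent bits. These last three works concern a single family of bits. We need complete hash functions for the lower bounds. For the upper bounds we must control the feedback between counters over unbounded time, without the expansion properties of a random hypergraph.

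Section 2 fixes the notation and recalls the sieve facts. Section 3 contains the analysis, and Section 4 concludes.

## 2 Background, Notation and Assumptions

### 2.1 Count-Min Sketch with Conservative Updates

The stream is $Z(1),Z(2),\dots$, with items in $I=[N]$. Row $r\in[d]$ has $w$ counters, initially zero, and a hash function $h_r:I\to[w]$. We write $\Gamma(j)$ for the set of counters of item $j$, and say that $j$ and its requests are *on* these counters. The value of counter $v$ is $c_v$.

The *level* $y(s)$ of request $s$ is one plus the minimum of its counters just before it arrives. The request replaces each of these values $c_v$ by $\max(c_v,y(s))$. If $n_i(t)$ is the true count of $i$, its error is
$$e_i(t)=\min_{v\in\Gamma(i)}c_v(t)-n_i(t).$$

A request raises a counter by at most one, and a counter is at least the true count of every item on it. By induction on time, deleting rows can only increase the levels.

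Let $y'$ denote the levels in the sketch formed by any nonempty subset of the rows. For every row $r$ of the full sketch and every $\ell\ge0$,
$$e_i(t)\le \ell+\#\{s\le t:\ Z(s)\ne i,\ h_r(Z(s))=h_r(i),\ y'(s)>\ell\}.\tag{1}$$
Indeed, a request that raises a counter to $m$ has level $m$. So at most $\ell$ increments of the counter come from levels up to $\ell$, and at most $n_i(t)$ come from $i$.

### 2.2 Our Assumptions

As in [1], requests are i.i.d. with $\Pr(Z(s)=j)=p_j$. The functions $h_r$ are i.i.d. and independent of the stream. Their law is $k$-wise independent, with $k\ge2$: any $k$ or fewer distinct items get independent uniform values. For fixed $i$, the events $\{h_r(j)=h_r(i)\}$, $j\ne i$, are then $(k-1)$-wise independent, each with probability $1/w$.

Taking the supremum over $N$, $p$, $i$ and all such laws, we define
$$\mathcal E(k,d,w)=\sup\ \limsup_{t\to\infty}\frac{\mathbb E[e_i(t)]}{t},\qquad G(k,d)=\liminf_{w\to\infty}\frac{1}{w\,\mathcal E(k,d,w)}.$$
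Equation (1) with $\ell=0$ gives $G\ge1$. For plain CMS the same supremum is exactly $1/w$, as uniform popularities with $N\to\infty$ show. Hence $G$ measures the gain due to conservative updates.

### 2.3 The Sifting Limit

Let $Y_\lambda$ be Poisson with mean $\lambda$. Let $\mathcal C_k$ be the cone of real polynomials of degree at most $k-1$ that are nonnegative on $\{1,2,\dots\}$, and set
$$\sigma_k=\sup\{\lambda>0:\ \mathbb E P(Y_\lambda)<0\text{ for some }P\in\mathcal C_k\}.$$
For nonzero $P\in\mathcal C_k$, the function $e^\lambda\,\mathbb EP(Y_\lambda)$ is strictly increasing in $\lambda$.

The next three lemmas are essentially known [4, 6, 15]. Lemma 2(a) is Selberg's lower bound sieve, and the upper estimate in Lemma 3 is Brady's. We prove the forms we need.

**Lemma 1 (Above the limit).** *Let $\lambda>\sigma_k$. There are $M$, $b_0$ and $\delta>0$ such that, for integers $a$ and $b\ge b_0$ with $|a/b-\lambda|\le\delta$, some law on $[M]$ has the same first $k-1$ moments as $\mathrm{Bin}(a,1/b)$.*

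*Proof.* By strict monotonicity, $\mathbb EP(Y_\lambda)>0$ for every nonzero $P\in\mathcal C_k$. By separation, the vector $(\mathbb EY_\lambda^r)_{0\le r<k}$ is interior to the cone generated by the vectors $(x^r)_{0\le r<k}$, $x=1,2,\dots$. The vertices of a small simplex around it use finitely many generators, say those with $x\le M$. The binomial moment vector lies in this simplex when $b_0$ is large and $\delta$ is small. ∎

Take $b_0$ large enough that $a\ge M$, and choose a uniform subset of $[a]$ whose size has this law. Its indicators are $(k-1)$-wise independent with mean $1/b$, and they are never all zero.

**Lemma 2 (Below the limit).** *Let $X_j$ be $(k-1)$-wise independent bits with means $a_j\le1/w\le 1/2$ and $\sum_j a_j\le\lambda$. Let $Y=\sum_jX_j$ and $n=\lfloor k/2\rfloor$.*

*(a) If $\lambda<n$, then $\Pr(Y=0)\ge(1-\lambda/n)\prod_j(1-a_j)$.*

*(b) If $\lambda<\sigma_k$ and $w\ge w_0(k,\lambda)$, then $\Pr(Y=0)$ is at least a positive constant depending only on $k$ and $\lambda$.*

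*Proof.* (a) Put $z(x)=(n-x)^+$, $\pi=\prod_j(1-a_j)$ and
$$Q=\sum_S z(|S|)\prod_{j\in S}\frac{a_j-X_j}{1-a_j}.$$
Let $Q_0$ be the value of $Q$ when $Y=0$. Then $(1-Y)Q^2\le Q_0^2\,\mathbf 1(Y=0)$. The left side has degree at most $2n-1\le k-1$, so its mean can be computed with fully independent bits. For such bits, $Q_0=\mathbb E z(Y)/\pi$, and orthogonality gives
$$\mathbb EQ^2=\frac{\mathbb Ez(Y)^2}{\pi},\qquad \mathbb E[X_jQ^2]=\frac{a_j\Pr(X_j=0,\,Y<n)}{\pi}=\frac{\mathbb E[(a_j-X_j)z(Y)]}{\pi}.$$
Hence $\mathbb E[(1-Y)Q^2]=(n-\sum_j a_j)Q_0$. The claim follows since $Q_0\le n/\pi$.

(b) Choose $P\in\mathcal C_k$ with $\mathbb EP(Y_\lambda)<0$, scaled so that $P(0)=-1$. Add independent bits of mean at most $1/w$ until $\sum_j a_j=\lambda$. The factorial moments of $Y$ of order $r<k$ are then $\lambda^r+O(1/w)$. Thus $\Pr(Y=0)\ge-\mathbb EP(Y)=-\mathbb EP(Y_\lambda)+O(1/w)$. ∎

**Lemma 3 (Size of the limit).** *We have $n\le\sigma_{2n}=\sigma_{2n+1}\le(1+\sqrt{n-1})^2$ and $\sigma_4=2$.*

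*Proof.* The lower bound follows by comparing Lemmas 1 and 2(a).

The cone $\mathcal C_k$ is closed and pointed, so it is generated by its extreme rays. Let $P$ span one, and let $Q$ be the product of $x-a$ over the distinct positive integer zeros $a$ of $P$. For small $\gamma$ we have $P\pm\gamma Q\in\mathcal C_k$, so $P$ is a multiple of $Q$. Every maximal run of consecutive zeros that does not contain $1$ has even length.

Up to a positive factor, $P$ is therefore $f(x)f(x-1)$ or $(x-1)f(x)f(x-1)$, where $f$ has integer roots. The first type is nonnegative at all integers and does not affect $\sigma_k$. The second has $\deg f\le n-1$ for both $k=2n$ and $k=2n+1$, which proves the equality.

Consider the shift $Sf(x)=f(x+1)$ on polynomials of degree below $n$, with the inner product given by $Y_\lambda$. The operator $S-1$ sends the $r$-th orthonormal Charlier polynomial to $\sqrt{r/\lambda}$ times the previous one. Its norm is thus $\beta=\sqrt{(n-1)/\lambda}$. If $\sqrt\lambda\ge1+\sqrt{n-1}$, a polynomial of the second type satisfies
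$$\mathbb EP(Y_\lambda)=\lambda\langle Sf,f\rangle-\langle f,S^{-1}f\rangle\ge\Big(\lambda(1-\beta)-\frac1{1-\beta}\Big)\|f\|^2\ge0.$$

Finally, for $\lambda=2$ the mean is $1$ if $f=1$, and $(a-3)(a-4)\ge0$ if $f(x)=x-a$ with $a$ an integer. So $\sigma_4\le2$. ∎

## 3 Theoretical Analysis of CMS-CU under Limited Independence

### 3.1 Lower Bounds on the Expected Estimation Error

We start with an example. Let $w$ be a prime power and $I=\mathbb F_w^2$, and use the pairwise independent functions $h(x)=\langle a,x\rangle+b$. The $w$ items of a fixed line share popularity $1-w^{-2}$ equally.

With probability $1-1/w$, these items occupy every counter of a given row. When this happens in all rows, every estimate is at least the smallest of their counts. For fixed $d$, every other item then has long-run expected error $(1-o(1))\,t/w$ as $w\to\infty$. This attains the bound of [1, Theorem 1] for the tail.

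The next two propositions extend the example to every $k$. In both, $k$ and $\lambda$ are fixed, $w\to\infty$, and $K=\lceil\lambda w\rceil$.

**Proposition 1 (Occupying almost every counter).** *If $\lambda>\sigma_{k+1}$, there is a $k$-wise independent $h:[K]\to[w]$ that leaves $O(\log w)$ counters empty in expectation.*

*Proof.* We choose the numbers of items $A_1,\dots,A_w$ on the counters in turn. Suppose that $a$ items and $b$ counters remain. If $(a,b)$ meets the conditions of Lemma 1, applied with $k+1$ and a large $b_0$, draw the next number from the law given there. Otherwise draw it from $\mathrm{Bin}(a,1/b)$. At the end, choose $h$ uniformly among the functions with these numbers.

Always using the binomial would give a fully random function. Replace the binomial rule by ours one counter at a time, starting from the first. With binomial rules after counter $m$, the conditional mean of a polynomial of degree at most $k$ in $(A_u)$ is a polynomial of degree at most $k$ in $A_1,\dots,A_m$. Our rule preserves the first $k$ conditional moments of $A_m$. So no replacement changes the mean of such a polynomial.

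Given $(A_u)$, the probability that $k$ specified items take specified values is a polynomial of degree $k$ in $(A_u)$. Hence $h$ is $k$-wise independent.

In particular, when $b$ counters remain, $a/b$ has mean $K/w$ and variance at most $(\lambda+1)/b$. By Chebyshev's inequality, the binomial rule is used with probability $O(1/b)$. Only this rule can leave a counter empty, and summing over $b$ completes the proof. ∎

For even $k$ we have $\sigma_{k+1}=\sigma_k$, so Proposition 1 reaches the limit for all tail items at once. To reach it for odd $k$, we target a single item. The correction of low Fourier coefficients below follows an idea of Alon, Goldreich and Mansour [16].

**Proposition 2 (Occupying the counter of one item).** *If $\lambda>\sigma_k$, there is a $k$-wise independent $h:[K+1]\to[w]$ with $\Pr\big(h(K+1)\in h([K])\big)\ge1-2w^{-1/3}$.*

*Proof.* We construct the density of $h$ with respect to the uniform law on $\mathbb Z_w^{K+1}$, and all expectations refer to that law. Let $v=h(K+1)$, and let $A_u$ count the items of $[K]$ on $u$. Let $g$ be the density of the law of Lemma 1 with respect to $\mathrm{Bin}(K,1/w)$. Then $g(0)=0$, and $g$ is bounded uniformly in $w$.

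Under the density $g(A_u)$, the indicators of the items on $u$ are $(k-1)$-wise independent. The remaining items are independent and uniform on the other counters. Therefore $g(A_u)$ has conditional mean $1$ given any $k-1$ of $h(1),\dots,h(K)$.

Put $\gamma=w^{-1/3}$, $\bar g=w^{-1}\sum_ug(A_u)$ and
$$f_0=g(A_v)+1+\gamma-\bar g.$$
Given any $k$ coordinates, $f_0$ has conditional mean $1+\gamma$. If $v$ is among them, this follows from the previous paragraph. Otherwise it follows by averaging over $v$.

It remains to make $f_0$ nonnegative. Let $\Delta=(\bar g-1-\gamma)^+$. Changing one coordinate changes $\bar g$ by $O(1/w)$, so the bounded differences inequality gives $\mathbb E\Delta\le e^{-\Omega(w^{1/3})}$. Let $\Delta_k$ be the part of the Fourier expansion of $\Delta$ formed by the characters involving at most $k$ coordinates. It is real and has $w^{O(k)}$ terms, each bounded by $\mathbb E\Delta$. So $|\Delta_k|\le\gamma$ for large $w$.

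The function $f=f_0+\Delta-\Delta_k+\gamma$ satisfies $f\ge g(A_v)\ge0$, and has conditional mean $1+2\gamma$ given any $k$ coordinates. Thus $f/(1+2\gamma)$ is the density of a $k$-wise independent function. Under it, $\Pr(A_v\ge1)\ge1/(1+2\gamma)$. ∎

Let $\xi_d\ge1$ solve $\xi-1-\ln\xi=\ln d$, so that $\xi_d=\ln d+\ln\ln d+O(1)$ as $d\to\infty$.

**Theorem 1 (Limit on the gain).** *For all $k\ge2$ and $d\ge1$, $G(k,d)\le\min\{\sigma_k,\xi_d\}$. In particular, $G(2,d)=G(3,d)=1$.*

*Proof.* Fix $\lambda>\sigma_k$ and use Proposition 2 in each row. Give item $i=K+1$ popularity $w^{-2}$, and let $[K]$ share the rest equally. With probability at least $1-2dw^{-1/3}$, every counter of $i$ carries an item of $[K]$. In that case
$$\liminf_{t} e_i(t)/t\ge(1-w^{-2})/K-w^{-2}\quad\text{almost surely}.$$
By Fatou's lemma, $G(k,d)\le\lambda$.

The second bound is a first-moment path count, as used for random DAGs in [8]. Take fully random hashing and uniform popularities, and fix $\mu<1/w$. With probability tending to one as $N\to\infty$, every counter carries popularity at least $\mu$. Fix such hash functions. Let requests arrive as a unit-rate Poisson process on $\mathbb R$, of which the sketch processes only the positive times.

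Starting from counter $v$ at time $\tau$, walk back to the preceding request on $v$. Switch to one of its $d$ counters and repeat, for $n$ backward moves in all. By induction on $n$, if all $d^{n-1}$ walks end at positive times, then $c_v(\tau)\ge n$.

For a fixed sequence of rows, the moves have conditionally exponential durations with rates at least $\mu$. Take $\tau=\xi n/\mu$ with $\xi>\xi_d$. By Chernoff's bound, some walk reaches time zero with probability at most $d^ne^{-n(\xi-1-\ln\xi)}$, which tends to zero. The long-run error per request is therefore at least $\mu/\xi-1/N$. Letting $N\to\infty$, $\mu\to1/w$ and $\xi\to\xi_d$ gives $\mathcal E(k,d,w)\ge1/(w\xi_d)$. ∎

### 3.2 Few Rows: Four-wise Independence Suffices

**Theorem 2 (Gain at small depth).** *There is an absolute constant $c>0$ such that $G(k,d)\ge1+c$ for all $k\ge4$ and $d\ge3$.*

*Proof.* Let $s_j=\min(1,wp_j)$ and $\kappa=\sum_jp_js_j$. We prove the two bounds
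$$\limsup_{t\to\infty}\frac{w\,\mathbb E[e_i(t)]}t\le\min\Big\{1-\frac\kappa6,\ \ 1-\frac1{480}+O\Big(\kappa+\frac1w\Big)\Big\},\tag{2}$$
where the implied constant is absolute. Together they imply the theorem.

*First bound.* Let $X_j$ indicate a collision of $j\neq i$ with $i$ in row 1. Put
$$\Lambda=\sum_{j\ne i}wp_jX_j,\qquad \mu=\mathbb E\Lambda=1-p_i,\qquad S=\sum_{j\ne i}s_j(X_j-1/w).$$
When $\Lambda<\mu$ we have $|S|\le1$. The $X_j$ are three-wise independent, so for $w\ge 2$,
$$9\,\mathbb E(\mu-\Lambda)^+\ge\mathbb E[(\mu-\Lambda)(2-S)^2]=\Big(1-\frac1w\Big)\sum_{j\ne i}p_j\Big(4s_j-\Big(1-\frac2w\Big)s_j^2\Big)\ge\frac32(\kappa-p_i).$$
Row 2 gives an independent copy $\Lambda'$ of $\Lambda$. By Jensen's inequality,
$$w\,\mathbb E[e_i(t)]/t\le\mathbb E\min(\Lambda,\Lambda')\le\mu-\mathbb E(\mu-\Lambda)^+\le1-\kappa/6.$$

*Second bound.* We may assume that $\kappa$ is small and $w$ is large. Consider the sketch formed by rows 1 and 2. Call a counter *normal* if it carries popularity between $3/(4w)$ and $5/(4w)$. Call item $j$ *good* if $p_j\le1/(16w)$, both its counters are normal, and the other items sharing both counters have total popularity at most $1/(8w)$.

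The items with $p_j>1/(16w)$ have total popularity $O(\kappa)$, and there are $O(\kappa w)$ of them. The remaining items contribute variance at most $\kappa/w^2$ to the popularity on a counter, even given the position of one item. By the union bound and the inequalities of Chebyshev and Markov, the expected number of abnormal counters is $O(\kappa w)$, and the good items have expected total popularity $1-O(\kappa+1/w)$.

Fix the hash functions. A request on $u$ is *wasted at $u$* if it does not raise $c_u$. Consider a window of $w$ requests and condition on the initial values. For a good item $j$, name its counters $u,v$ so that initially $c_u\ge c_v$.

Let $E_j$ be the event that exactly two requests of the window are on $u$ or $v$, the first being on $u$ but not $v$, and the second being for $j$. Then
$$\Pr(E_j)\ge\binom w2\frac{p_j}{2w}\Big(1-\frac5{2w}\Big)^{w-2}\ge\frac{wp_j}{60}.$$
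On $E_j$, one of the two requests is wasted at $u$. The events $E_j$ with the same $u$ are disjoint. If $W_u$ counts the requests wasted at $u$ among the first $t/4$, it follows that
$$\mathbb E\sum_{u\text{ normal}}W_u\ge\frac t{240}\big(1-O(\kappa+1/w)\big)-O(w).$$

Let $\ell=\lfloor t/(2w)\rfloor$. Among the first $t$ requests, let $m_u$ count those on $u$, and let $F_u$ count those on $u$ with level above $\ell$. With probability tending to one, a normal counter receives fewer than $\ell$ requests in the first quarter and more than $\ell$ afterwards. In that case
$$F_u\le m_u-\ell-W_u.$$
Indeed, the right side is positive. If $F_u>0$, then the first $\ell$ increments of $u$ and the $W_u$ wasted requests are distinct requests of level at most $\ell$.

For abnormal counters we use $F_u\le m_u$. The number $F=\frac12\sum_uF_u$ of requests of level above $\ell$ thus satisfies
$$\mathbb EF\le t\Big(\frac12-\frac1{480}+O(\kappa+1/w)\Big)+o(t).$$
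Row 3 is independent of these levels, so (1) gives $\mathbb E[e_i(t)]\le\ell+\mathbb EF/w$. This proves (2). ∎

### 3.3 Many Rows: A Matching Upper Bound on the Error

In this section $d$ exceeds a sufficiently large absolute constant, $w\ge d$, $L=\ln d$ and $0<\lambda\le L$. Until Theorem 3, we assume only pairwise independence and the following condition. For every item $j$ and every $\rho\in[0,1]^I$ with $\sum_{j'}\rho_{j'}\le\lambda w$,
$$\mathbb E\prod_{j'\ne j:\ h(j')=h(j)}(1-\rho_{j'})\ \ge\ \frac{L^{19}}d.\tag{3}$$

We analyse the sketch formed by the first $\lfloor d/2\rfloor$ rows. Counters, levels and $\Gamma(j)$ refer to this sketch until we apply (1). Put
$$\varepsilon=1/L,\qquad\eta=\varepsilon/2,\qquad T=L^2,\qquad m=\lceil L^4\rceil.$$
We embed the stream in continuous time, with independent Poisson arrivals of rate $\nu_j=(1-\varepsilon)\lambda wp_j$ for each item $j$.

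Item $j$ is *heavy* if $\lambda wp_j\ge1$, and *light* otherwise. If counter $v$ carries no heavy item and has total rate at most $L$, its *weight* is
$$q(v)=\prod_{j\text{ on }v}(1-\nu_j).$$
Otherwise $q(v)=0$. We extend $q$ and $\nu$ additively to sets.

A *twin* of $j$ is another item sharing more than $m$ counters with $j$. A light item $j$ is *regular* if $q(\Gamma(j))\ge L^{17}$ and its twins have total rate at most $e^{-7L^4}$. The other light items are *irregular*.

**Lemma 4 (Most items are regular).** *A light item is irregular with probability at most $2e^{-L^4}$.*

*Proof.* Take $\rho_{j'}=\min(1,\lambda wp_{j'})$. The weight of a counter of $j$ is at least $\varepsilon$ times the product in (3), minus $e^{-L}$. The subtracted term accounts for total rates above $L$. So $q(\Gamma(j))$ is a sum of independent $[0,1]$-valued variables, and its mean is at least $L^{18}/3$. By Chernoff's bound, it is below $L^{17}$ with probability at most $e^{-L^4}$.

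The expected rate of the twins is at most
$$\lambda w\binom d{m+1}w^{-m-1}\le \frac{Ld}{(m+1)!}\le e^{-8L^4},$$
and Markov's inequality finishes the proof. ∎

High counters let the items on them raise other counters. The next lemma bounds this spread by double counting, in the manner of the perimeter argument of bootstrap percolation.

**Lemma 5 (Pruning).** *Let $D\ge1$, let $V$ be a set of counters of positive weight, and let $J$ be a set of items with $q(\Gamma(j)\cap V)\ge L^4D$. Call $j\in J$ deficient for $U\subseteq V$ if $q(\Gamma(j)\cap U)<D$. For every $B\subseteq V$ there is $U\subseteq V\setminus B$ such that:*

*(i) $q(V\setminus U)\le2q(B)$;*

*(ii) on each counter of $U$, the deficient items have total rate at most $1/T$;*

*(iii) all deficient items together have rate at most $q(B)$.*

*Proof.* Start from $V\setminus B$ and remove counters violating (ii), one at a time. Let $A$ be the set of counters so removed, and $J'$ the final set of deficient items.

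Each counter of $A$ carried deficient rate above $1/T$ when it was removed. The counters that an item loses after becoming deficient weigh less than $D$ in total. Hence $q(A)\le TD\,\nu(J')$.

Each item of $J'$ has lost weight at least $(L^4-1)D$, and each counter carries rate at most $L$. Hence $(L^4-1)D\,\nu(J')\le L\,q(A\cup B)$.

Together these give $q(A)\le q(A\cup B)/2$, which is (i). The second inequality then gives (iii). ∎

A set $U$ of counters of positive weight *supports* $j$ if $j$ is regular and $q(\Gamma(j)\cap U)\ge L^9$. It is *stable* if, on each of its counters, the unsupported items have total rate at most $3/T$.

**Lemma 6 (Growth during one period).** *Fix the hash functions and a stable set $U$. Suppose that at time $0$ all counters of $U$ are at most $\ell$, the other counters being arbitrary. Then for every $v\in U$,*
$$\mathbb E\,e^{\eta c_v(T)}\le\tfrac12L^4e^{\eta(\ell+T)}.$$

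*Proof.* Give each supported item its own first-come first-served queue, initially empty, with unit service times. The *label* $x(s)$ of a supported request is its departure time. We will show that levels rarely exceed $\ell$ plus labels.

*Labels.* The queues are independent. An initially empty queue is stochastically dominated by the stationary one, so queue $j$ is empty at any given time with probability at least $1-\nu_j$.

Its workload at time $\tau$ is distributed as $\max_{u\le\tau}(n_j(u)-u)$. Since $\nu_j(e^\varepsilon-1)\le\varepsilon$, the process $e^{\varepsilon(n_j(u)-u)}$ is a supermartingale. So the workload exceeds $x$ with probability at most $e^{-\varepsilon x}$.

A label is the arrival time plus one plus the workload found on arrival. Let $x_{\max}$ be the largest label of a supported request on $v$ in $(0,T]$, or $0$ if there is none. Summing over these requests,
$$\mathbb Ee^{\eta x_{\max}}\le1+2LTe^{\eta(T+1)},\qquad\Pr(x_{\max}>4L^3)\le e^{-3L^2}.\tag{4}$$

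*Blocked requests.* Consider a request for a supported item $j$ at time $\tau\le T$. A counter $u\in\Gamma(j)\cap U$ is *free* for it if:

- no unsupported request has been on $u$ during $(0,\tau)$, and
- every supported item on $u$ other than $j$ has an empty queue at time $\tau$.

The request is *blocked* if it has no free counter. This depends only on requests before $\tau$.

Ignore the twins of $j$ for a moment. Then $u$ is free with probability at least $e^{-3}q(u)$, and each item influences at most $m$ of these events. Finner's inequality [11] states that $\Pr(\bigcap_u E_u)\le\prod_u\Pr(E_u)^{1/m}$ for events determined by independent variables, each of which influences at most $m$ events. Adding the probability that a twin is requested, the request is blocked with probability at most
$$\exp(-e^{-3}L^9/m)+Te^{-7L^4}\le e^{-6L^4}.\tag{5}$$

*Chains.* A *chain* is a sequence of supported requests at decreasing times in $(0,T]$, such that the first is on $v$ and consecutive ones share a counter of $U$.

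By the multivariate Mecke formula [13, Ch. 4], the expected number of chains with a given property is the integral, against the arrival intensities, of its probability when the chain's requests are added to the process. Chains of length $n$ have total intensity at most $(dLT)^n$. The other requests of a chain arrive after its last member, so they do not affect whether that member is blocked.

By (5), some chain of length at most $4L^3$ ends in a blocked request with probability at most
$$\sum_{1\le n\le4L^3}(dL^3)^ne^{-6L^4}\le e^{-L^4}.$$
Let $\mathcal F$ be the event that such a chain exists or $x_{\max}>4L^3$. Then $\Pr(\mathcal F)\le e^{-2L^2}$.

*Comparison.* Suppose that $\mathcal F$ does not occur. Call a request *reachable* if it ends a chain whose labels fall by at least one at each step. Labels are at least one, so such a chain has length at most $4L^3$. Hence no reachable request is blocked.

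We show by induction on time that $y(s)\le\ell+x(s)$ for every reachable $s$. Let $u$ be free for $s$. Every earlier request on $u$ in this period is supported. It either belongs to the same item as $s$ or has left its queue before $s$ arrives. In both cases its label is at most $x(s)-1$, so it is reachable and has level at most $\ell+x(s)-1$. As $c_u(0)\le\ell$, we have $c_u\le\ell+x(s)-1$ just before $s$. This completes the induction.

All supported requests on $v$ are reachable. Hence $c_v(T)\le\ell+x_{\max}+N'$, where $N'$ counts the unsupported requests on $v$. The variable $N'$ is Poisson with mean at most $3$ and is independent of $x_{\max}$. By (4), the complement of $\mathcal F$ contributes $O(L^3)e^{\eta(\ell+T)}$ to the expectation.

On $\mathcal F$, we bound $c_v(T)-\ell$ by the number $N''$ of all requests on $v$. It is Poisson with mean at most $L^3$, so $\mathbb Ee^{2\eta N''}\le e^{2L^2}$. By the Cauchy–Schwarz inequality, $\mathcal F$ contributes at most $e^{\eta\ell}$. ∎

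**Comments on Lemmas 5 and 6.** Lemma 6 allows the counters outside $U$ to be arbitrarily high. Lemma 5 will let us discard the high counters, and recover a stable set, while at most doubling the discarded weight. This factor two, paid once per period, is negligible against $e^{\eta T}=\sqrt d$.

**Proposition 3 (Upper bound on $\mathbb E[e_i(t)]$).** *Under the assumptions of this section, for every $p$ and $i$,*
$$\limsup_{t\to\infty}\frac{\mathbb E[e_i(t)]}t\le\frac{1+O(\ln L/L)}{\lambda w},$$
*where the implied constant is absolute.*

*Proof. Removing irregular items.* Apply Lemma 5 to all counters of positive weight and all regular items, with $D=L^{13}$. Take for $B$ those of these counters on which irregular items have rate above $1/T$. Then $q(B)\le|B|$, and $|B|$ is at most $Td$ times the total irregular rate.

Let $U^*$ be the resulting set, and $J^*$ the set of regular items that are not deficient. On each counter of $U^*$, the items outside $J^*$ have rate at most $2/T$. By (iii) and Lemma 4, the light items outside $J^*$ have expected total popularity at most
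$$(1+Td)\cdot2e^{-L^4}\le d^{-3}.\tag{6}$$

*Growth on $U^*$.* Fix the hash functions and let $\Phi=\sum_{v\in U^*}q(v)e^{\eta c_v}$. Condition on the state at the start of a period of length $T$. For each integer $\ell\ge0$, apply Lemma 5 with $V=U^*$, $J=J^*$, $D=L^9$ and
$$B=\{v\in U^*:c_v>\ell\}.$$
This gives a stable set $U_\ell$ whose counters are at most $\ell$. For large $\ell$ it equals $U^*$.

Put $\bar c_v=\min\{\ell:v\in U_\ell\}$. By (i), $q(\{\bar c>\ell\})\le2q(\{c>\ell\})$ for every $\ell$, both sets being taken within $U^*$. Summation by parts gives $\sum_vq(v)e^{\eta\bar c_v}\le2\Phi$.

Now apply Lemma 6 to each $v$, with the set $U_{\bar c_v}$. The conditional mean of $\Phi$ at the end of the period is at most $L^4e^{\eta T}$ times its initial value. With $\theta=1+10\ln L/L$, iteration and Markov's inequality give
$$\Pr\big(c_v(nT)>\theta nT\big)\le\frac{q(U^*)}{q(v)}L^{-n},\qquad v\in U^*.$$

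Let $\ell=\theta t/((1-2\varepsilon)\lambda w)$. The $t$-th request arrives at time $(1+o(1))\,t/((1-\varepsilon)\lambda w)$. So with probability tending to one, all counters of $U^*$ are then at most $\ell$, and no request for an item of $J^*$ has had level above $\ell$.

There are finitely many choices of hash functions. By (6), the expected number of light requests with level above $\ell$ among the first $t$ is therefore at most $d^{-3}t+o(t)$.

*Returning to item $i$.* By (3), in each row $i$ avoids all other heavy items with probability at least $L^{19}/d$. With probability at least $1-d^{-2}$, this happens in one of the rows $\lfloor d/2\rfloor+1,\dots,d-1$.

In that case apply (1) to such a row. Its count is at most the sum, over all these rows, of the light requests for other items that collide with $i$ and have level above $\ell$. These rows are independent of the levels. In the remaining case apply (1) with threshold zero to row $d$, which is independent of that case. Altogether,
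$$\mathbb E[e_i(t)]\le\ell+\frac dw\big(d^{-3}t+o(t)\big)+\frac{t}{d^2w}.$$
Since $\lambda\le L$, this proves the claim. ∎

We can now prove the main result.

**Theorem 3 (Gain at large depth).** *There are absolute constants $C$ and $d_0$ such that, for all $k\ge2$ and $w\ge d\ge d_0$,*
$$\mathcal E(k,d,w)\le\frac{1+C\ln\ln d/\ln d}{w\,\min\{\lfloor k/2\rfloor,\ \ln d\}}.\tag{7}$$
*Moreover, as $d\to\infty$, uniformly in $k\ge2$,*
$$G(k,d)=(1+o(1))\min\{\sigma_k,\ \ln d\}.\tag{8}$$

*Proof.* Keep each item $j'$ independently with probability $\rho_{j'}$. The left side of (3) is the probability that no kept item collides with $j$. The corresponding bits are $(k-1)$-wise independent with means $\rho_{j'}/w$, so Lemma 2 applies.

Take $\lambda=(1-21\ln L/L)\min\{\lfloor k/2\rfloor,L\}$. By Lemma 2(a), the probability is at least $L^{-1}e^{-\lambda w/(w-1)}\ge L^{19}/d$. Proposition 3 now gives (7).

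The upper bound in (8) is Theorem 1. For the lower bound, fix $\delta\in(0,1)$. By Lemma 3, $\lfloor k/2\rfloor\ge(1-\delta)\sigma_k$ for all but finitely many $k$, and (7) covers these values. For each remaining $k$, take $\lambda=(1-\delta)\sigma_k$. Lemma 2(b) gives (3) once $d$ is large, and Proposition 3 applies again. ∎

Fully random hashing satisfies (7) for every $k$, and it is the family used for the bound $\xi_d$ in Theorem 1. Its gain is therefore $(1+o(1))\ln d$. By (8), $k$-wise independence guarantees the same gain to first order exactly when $k\ge(2-o(1))\ln d$. For fixed $k$, adding rows drives the gain to $\sigma_k$. With four-wise or five-wise independence, for instance, the worst-case error tends to half of the CMS bound.

### 3.4 Heavy-Hitters Use Case: Loss of Precision

Fix a threshold $\phi$. As in [1], the precision is the number of items with count at least $\phi t$, divided by the number with estimate at least $\phi t$. We let $t\to\infty$ and then $w\to\infty$.

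Fix an even $k$ and $\sigma_k<\lambda<\lambda'$, and let $\phi=1/(\lambda'w)$. Let $K=\lceil\lambda w\rceil$ items share popularity $1-w^{-2}$ equally, so that they are the heavy hitters. Let $w^2$ tail items share the rest.

With fully random hashing and $d=\lceil3e^\lambda\ln w\rceil$, a tail item has a counter with no heavy hitter, except with probability at most $w^{-2}$. Such a counter grows at rate at most $w^{-2}<\phi$. The expected precision therefore tends to one.

Now hash the heavy hitters by Proposition 1, and the tail items independently and uniformly. This law is $k$-wise independent. A tail item meets a heavy hitter in every row with probability $1-O(d\log w/w)$, and it is then a false positive. On the same stream and at the same width, the expected precision tends to zero for every depth $d=o(w/\log w)$.

## 4 Conclusion and Perspectives

For long i.i.d. streams, the worst-case benefit of conservative updates is limited by the independence of the hash functions as well as by the depth. Under the pairwise independence assumed in [1], the bound $t/w$ for tail items cannot be improved by any constant factor. Four-wise independence gives an improvement from three rows on, and at large depth the exact factor is $\min\{\sigma_k,\ln d\}$ to first order.

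These are worst-case statements, and they leave room for better bounds under particular distributions such as Zipf laws. Our proofs give a small constant $c$ in Theorem 2 and a very large $d_0$ in Theorem 3. The exact value of $G(k,d)$ for $k\ge4$ at practical depths remains open, and we do not know whether $G(4,2)>1$. The upper bounds on the error also use the independence of the requests, and it would be interesting to know whether (8) holds for arbitrary streams.

## References

[1] Y. Ben Mazziane, S. Alouf, G. Neglia. A formal analysis of the Count-Min Sketch with conservative updates. *IEEE INFOCOM Workshops*, 2022. arXiv:2203.14549.

[2] Y. Ben Mazziane, S. Alouf, G. Neglia. Analyzing Count Min Sketch with conservative updates. *Computer Networks* 217, 2022.

[3] Y. Ben Mazziane, O. Marfoq. Count-Min Sketch with conservative updates: worst-case analysis. arXiv:2405.12034, 2024.

[4] I. Benjamini, O. Gurel-Gurevich, R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

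[5] G. Bianchi, K. Duffy, D. Leith, V. Shneer. Modeling conservative updates in multi-hash approximate count sketches. *ITC 24*, 2012.

[6] Z. Brady. *Sieves and iteration rules*. PhD thesis, Stanford University, 2017.

[7] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 2005.

[8] L. Devroye, S. Janson. Long and short paths in uniform random recursive dags. *Ark. Mat.* 49, 2011.

[9] G. Einziger, R. Friedman. A formal analysis of conservative update based approximate counting. *ICNC*, 2015.

[10] C. Estan, G. Varghese. New directions in traffic measurement and accounting. *ACM SIGCOMM*, 2002.

[11] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[12] É. Fusy, G. Kucherov. Phase transition in count approximation by Count-Min sketch with conservative updates. *CIAC*, 2023. arXiv:2203.15496.

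[13] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] M. Pătraşcu, M. Thorup. On the k-independence required by linear probing and minwise independence. *ACM Trans. Algorithms* 12, 2016. arXiv:1302.5127.

[15] A. Selberg. Lectures on sieves. In *Collected Papers*, Vol. II. Springer, 1991.

[16] N. Alon, O. Goldreich, Y. Mansour. Almost k-wise independence versus k-wise independence. *Inform. Process. Lett.* 88, 2003.
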